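# Sharp Limits on the Gaussianity of Kernel Data in Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel Fisher's discriminant analysis is a likelihood method when the kernel data follow a Gaussian measure. Huang, Hwang and Lin (2005) supported this assumption by showing that most low-dimensional projections of kernel data are nearly normal. We determine how far their result can be improved to a statement about the whole distribution. Our yardstick is the Gaussian variance $g$: the total variance minus the squared Wasserstein distance to the nearest Gaussian measure. For a kernel with unit diagonal the total variance is $1-w$, where $w$ is the mean kernel value between two independent inputs.

For the Gaussian kernel, under the conditions of their projection theorem, the largest possible limit of $g$ is $w\log(1/w)$, which never exceeds $1/e$. If also $0<w<1$ in the limit and the scaled squared distances are uniformly integrable, the kernel map reduces the Gaussian share of the variance by an explicit factor. The bound holds with no error term when $w>1/e$ and the kernel values have sufficiently small variance, and the threshold $1/e$ is exact. For arbitrary populations $g\le 2w\log(1/w)$, and every bounded density attains this asymptotically as the window shrinks. Sharp bounds are also given for translation-invariant kernels and for nonnegative kernels. None of the upper bounds depends on the input dimension.

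*Key words and phrases:* Gaussian measure, Grothendieck inequality, kernel Fisher's discriminant analysis, projection pursuit, Wasserstein distance.

## 1 Introduction

Kernel Fisher's discriminant analysis (KFDA) sends an input $x\in R^p$ to the function $\Gamma(x)=\kappa(x,\cdot)$ in a reproducing kernel Hilbert space (RKHS), and fits a Gaussian model to each group there. Huang, Hwang and Lin (2005), hereafter HHL, derived it as a likelihood and Bayes procedure under that model. They argued for the model in two ways: kernel data pass normality checks that the raw data fail, and most projections of kernel data are asymptotically normal.

Their likelihood theory, however, concerns the law of $\Gamma(X)$ in the whole RKHS. For a bounded kernel this law cannot be exactly Gaussian unless it is a point mass. The question is how close it can come when the population, the dimension and the window width may all be chosen in its favor.

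We answer it in the quadratic Wasserstein distance. Under HHL's conditions, the Gaussian kernel allows at most $1/e$ of the unit squared norm of $\Gamma(X)$ to be Gaussian variation, and $1/e$ is attained in the limit. In their small-window regime, the best Gaussian approximation is asymptotically no better than a point mass. For the population and window of their own normality experiment, the kernel data are less Gaussian than the inputs. Finally, with no assumption on the populations, the Gaussian kernel gives asymptotically Gaussian data only if the inputs were already asymptotically Gaussian in probability. These results concern the Gaussian model, and they do not imply that KFDA classifies badly.

Section 2 recalls earlier work. Section 3 defines the measure of normality and revisits HHL's experiment. Section 4 treats the Gaussian kernel, and Section 5 treats two wider classes. Proofs are collected in the Appendix.

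## 2 Review: Gaussian models in feature space

HHL's projection theorems adapt those of Diaconis and Freedman (1984). Later refinements, such as Meckes (2012), also concern projections of low dimension. Bouveyron, Fauvel and Girard (2015) build classifiers on the Gaussian model in feature space, and Kellner and Celisse (2019) test that model. Santoro, Waghmare and Panaretos (2025) show that, for a bounded universal kernel, the Gaussian measures fitted to two distinct non-atomic populations are mutually singular. We know of no earlier sharp bound on the distance between the kernel data themselves and the Gaussian family.

Our measure of normality is that of del Barrio et al. (1999) on the line, studied in higher dimensions by Wang and Wei (2026). For distributions on a finite set with Gram matrix $B$, its maximum is the Grothendieck-type parameter $C(B)$ of Khot and Naor (2013).

Three ideas in the proofs are borrowed.

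- Theorem 1 is analogous to El Karoui's (2010) linearization of high-dimensional kernel matrices.
- Theorem 3 starts from the entropy proof of the level-one inequality (Talagrand, 1996; Impagliazzo, Moore and Russell, 2014).
- The constant $\pi/4$ in Theorem 4 comes from the Gaussian computation behind the complex little Grothendieck inequality (see Pisier, 2012).

## 3 Kernel map and a measure of data normality

We write $|\cdot|$ for the norm of any Hilbert space. Kernels are continuous and positive definite on a subset of $R^p$, with $\kappa(x,x)=1$. A prime marks an independent copy.

**Definition 1 (Gaussian variance and share)** *For a square-integrable random element $F$ of a separable Hilbert space, let*
$$v(F)=E|F-EF|^2,\qquad d(F)^2=\inf E|F-G|^2 .$$
*The infimum is over all Gaussian elements $G$, possibly degenerate, and all couplings of $F$ with $G$. The Gaussian variance is $g(F)=v(F)-d(F)^2$. When $v(F)>0$, the Gaussian share is $\rho(F)=g(F)/v(F)$.*

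Thus $0\le\rho\le1$, and $\rho=1$ for a Gaussian element. Both $d$ and $\sqrt v$ are 1-Lipschitz in the Wasserstein distance. Without an argument, $v,d,g,\rho$ refer to $\Gamma(X)$. Put
$$w=E\kappa(X,X'),\qquad V=var\,\kappa(X,X'),$$
so that $v=1-w$. The population of $X$ may be an empirical distribution.

**Definition 2 (condition C)** *A sequence of dimensions, kernels and populations satisfies condition C with limit $w_\infty\in[0,1)$ if $w\to w_\infty$ and $V\to0$.*

This is the hypothesis of HHL's centered projection theorem, their Theorem 7. To see this, let $m(x)=E\kappa(x,X)$ and let $\Lambda$ be the covariance operator of $\Gamma(X)$. Then
$$V=\|\Lambda\|_{HS}^2+2\,var\,m(X). \tag{1}$$
For a kernel normalized to unit diagonal, their conditions (28), (29) and (30) say that $1-w\to\tau^2$, that $var\,m(X)\to0$, and that $\|\Lambda\|_{HS}\to0$. Their non-centered conditions (23)–(24) are the case $w_\infty=0$.

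**Example 1** HHL take $X\in R^{50}$ with independent standard exponential coordinates, and the Gaussian kernel with window width 10. They find that the columns of the kernel matrix look far more normal than the coordinates of $X$. For the whole distribution the comparison is reversed:
$$\rho(X)>0.81,\qquad \rho(\Gamma(X))<0.80 .$$
The Appendix derives this from Theorem 3 and two one-dimensional integrals.

## 4 Theory for the Gaussian kernel

In this section $\kappa(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$. Along a sequence, both $p$ and $\sigma$ may vary.

### 4.1 The limit under the projection conditions

**Theorem 1** *Assume condition C.*

*(1) We have*
$$\limsup g\le w_\infty\log(1/w_\infty)\le 1/e,$$
*where $0\log(1/0)=0$. For each $a>0$, the populations $N(0,a\sigma^2I_p/p)$ with $p\to\infty$ satisfy condition C with $w_\infty=e^{-a}$, and $g\to ae^{-a}$.*

*(2) If $w_\infty=e^{-a}>0$ and $|X-X'|^2/\sigma^2$ is uniformly integrable, then*
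$$\rho(\Gamma(X))=\frac{a}{e^a-1}\,\rho(X)+o(1).$$

The factor $a/(e^a-1)$ is less than one. So in the setting of (2), where the projection theorem holds, the kernel map moves the data away from the Gaussian family.

### 4.2 An exact inequality and its threshold

**Theorem 2** *(1) For every $w_*>1/e$ there is $V_*>0$, depending only on $w_*$, such that*
$$g\le w\log(1/w) \tag{2}$$
*for all dimensions, window widths and populations with $w\ge w_*$ and $V\le V_*$. In particular, there is an absolute constant $v_*>0$ such that (2) holds for every population with $1-w\le v_*$.*

*(2) For every $w\in(0,1/e)$ there are populations with this value of $w$, and with $V$ arbitrarily small, that violate (2).*

By Theorem 1, the right side of (2) cannot be lowered. High-dimensional normal inputs are therefore extremal above the threshold, among populations with small $V$. Below it they are beaten by uniform distributions on spheres.

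### 4.3 Arbitrary populations and small windows

**Theorem 3** *(1) Every population satisfies $g\le2w\log(1/w)$. If $E|X|^2<\infty$, then also*
$$g\le w\left\{\log(1/w)+2\sigma^{-2}\,\mathrm{tr}\,cov(\tilde X_1,\tilde X_2)\right\}, \tag{3}$$
*where $(\tilde X_1,\tilde X_2)$ has density $\kappa/w$ with respect to the law of $(X,X')$.*

*(2) If $X$ has a fixed bounded density $f$ on $R^p$, then as $\sigma\to0$,*
$$\rho\sim g\sim2w\log(1/w)\sim 2p(2\pi)^{p/2}\Big(\int f^2\Big)\,\sigma^p\log(1/\sigma).$$

**Remark 1** Part (2) is the regime of HHL's Theorem 8. There the random projections become normal while the Gaussian share tends to zero.

**Remark 2** We do not prove (2) for all populations with $w\ge1/e$, and our $V_*$ and $v_*$ are not explicit. Without condition C, Theorems 1 and 6 place the supremum of $g$ in $[1/e,1/2]$. Its determination is tied to the propeller problem of Khot and Naor (2013), which is the limiting case of widely separated atoms. Three such atoms give $9/(8\pi)\approx0.358$, against $1/e\approx0.368$.

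## 5 Theory for other kernels

### 5.1 Translation-invariant kernels

**Theorem 4** *(1) For every translation-invariant kernel on $R^p$ and every population,*
$$g\le\pi/4\qquad\text{and}\qquad d^2\ge v^2/13 .$$

*(2) For every population with a density on the line, there is a sequence of smooth translation-invariant kernels, each vanishing at infinity, that satisfies condition C with $w_\infty=0$ and has $g\to\pi/4$.*

**Corollary 5** *Take any sequence of Gaussian kernels and non-degenerate populations with $\rho(\Gamma(X))\to1$. Then $v\to0$, and there are Gaussian vectors $G$ in the input space, coupled with $X$, such that $|X-G|/\sqrt{v(G)}\to0$ in probability.*

### 5.2 Nonnegative kernels

**Theorem 6** *If $\kappa\ge0$, then every population satisfies $g\le B(w)$, where*
$$B(w)=\begin{cases}2\sqrt w\,(1-\sqrt w),&0\le w\le1/4,\\ 1/2,&1/4\le w\le1/2,\\ 1-w,&1/2\le w\le1.\end{cases}$$
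*For each $w_\infty\in[0,1)$, the value $B(w_\infty)$ is attained in the limit, under condition C, by a nonnegative polynomial kernel of degree at most two on spheres.*

**Remark 3** Under HHL's conditions (23)–(24), the largest limiting Gaussian share is thus $\pi/4$ for translation-invariant kernels and $0$ for nonnegative kernels. For unrestricted kernels it is $1$, as the linear kernel on a high-dimensional sphere shows.

## Appendix

Let $Z$ be a standard normal vector of any finite dimension, coupled with $X$. Write $\|F\|_r=(E|F|^r)^{1/r}$ and $\|F\|=\|F\|_2$. Define orthogonal projections in $L_2$ by
$$\Pi_1F=\sum_iZ_iE(Z_iF),\qquad \Pi F=EF+\Pi_1F .$$
Since $\|\Pi_1F\|^2=E\langle Z,Z'\rangle\langle F,F'\rangle$, we may use any feature map representing $\kappa$. We write $\Gamma$ for $\Gamma(X)$, and for the Gaussian kernel we rescale so that $\sigma=1$. Constants $C$ do not depend on the dimension or on the index of a sequence.

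**Lemma 1** *(1) $g(F)=\sup\|\Pi_1F\|^2$, the supremum being over all $Z$ and all couplings.*

*(2) $\|\Pi F\|\le3^{1/4}\|F\|_{4/3}$.*

*(3) Suppose that $F=F(X)$, that $\|F\|\le1$, and that $\langle F(x),F(x')\rangle\ge0$ for all $x,x'$. Then for $0<r\le1$,*
$$(r+r^2)\|\Pi_1F\|^2\le|EF|^2+(1-|EF|^2)r^2 .$$
*In particular $\|\Pi_1F\|^2\le2|EF|$.*

**Proof:** (1) The element $\Pi F$ is Gaussian, and $\|F-\Pi F\|^2=v(F)-\|\Pi_1F\|^2$. Conversely, every Gaussian element is an $L_2$ limit of its truncated Karhunen–Loève series, and each truncation lies in the range of some $\Pi$.

(2) Every Gaussian element satisfies $E|G|^4\le3(E|G|^2)^2$. Apply Hölder's inequality to $\|\Pi F\|^2=E\langle F,\Pi F\rangle$.

(3) Let $W_k$ be the squared norm of the degree-$k$ Hermite component of $\bar F(Z)=E(F\mid Z)$. Let $Z^*=-rZ+\sqrt{1-r^2}\,Z'$. Mehler's formula gives
$$0\le E\langle\bar F(Z),\bar F(Z^*)\rangle=\sum_k(-r)^kW_k\le W_0-rW_1+r^2(1-W_0-W_1).$$
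Here $W_0=|EF|^2$ and $W_1=\|\Pi_1F\|^2$. For the last claim take $r=|EF|$, or let $r\to0$ if $EF=0$. □

For the Gaussian kernel, put the origin at a maximizer of $m$. With $U=|X|^2$, represent $\Gamma$ as $(c,Y,T)$, where
$$c=e^{-U/2},\qquad Y=cX,\qquad T=\big(cX^{\otimes k}/\sqrt{k!}\big)_{k\ge2}.$$
The choice of origin gives
$$EY=\nabla m(0)=0,\qquad Ec=m(0)\ge Em(X)=w. \tag{4}$$

**Lemma 2** *Suppose that $V\to0$ and $w\to e^{-a}$ with $0\le a<\infty$. Then $U\to a$ in probability, $var\,c\to0$, $\|cov\,Y\|_{HS}\to0$, and $\|\Pi T\|\to0$ uniformly over couplings.*

**Proof:** The covariances of $c$ and $Y$ are diagonal blocks of $\Lambda$, so they tend to zero in Hilbert–Schmidt norm by (1). By (4), $E\langle Y,Y'\rangle^2=\|cov\,Y\|_{HS}^2\to0$, and $Ec$ stays away from zero. Hence $t=\langle X,X'\rangle\to0$ in probability, and
$$\kappa(X,X')=cc'e^t=(Ec)^2+o_P(1).$$
The left side tends to $e^{-a}$. So $c\to e^{-a/2}$ and $U\to a$ in probability.

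Finally, $\langle T,T'\rangle=cc'(e^t-1-t)$ lies in $[0,1]$ and tends to zero in probability. Thus $|ET|\to0$, and Lemma 1(3) applies to $T$. □

**Proof of Theorem 1:** If $w_\infty=0$, Lemma 1(3) gives $g\le2\sqrt w\to0$. Otherwise let $w_\infty=e^{-a}$. By Lemmas 1(1) and 2,
$$g=g(Y)+o(1),\qquad g(Y)\le v(Y)=E\,Ue^{-U}\to ae^{-a}.$$
This proves the bound in (1).

For (2), the event $|X'|^2\le a+1$ is independent of $X$ and eventually has probability at least $1/2$. On it, $U\le2|X-X'|^2+2(a+1)$. So $U$ is uniformly integrable, and $\|Y-e^{-a/2}X\|\to0$. It follows that $v(X)\to a$ and $g=e^{-a}g(X)+o(1)$. Division by $1-w$ gives (2).

For $X\sim N(0,aI_p/p)$ we have $|X-X'|^2/2\to a$ in $L_1$ and $\rho(X)=1$. Part (2) then gives the equality case of (1). □

**Lemma 3** *Let $L\in R^p$ be linear in $Z$, with covariance $\Sigma$. Suppose $\mathrm{tr}\,\Sigma\le1$, and put $s=\|\Sigma\|_{HS}$.*

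*(1) Fix $\lambda>0$, and let $F=(h_k(|L|^2)L^{\otimes k}/\sqrt{k!})_{k\ge1}$ with $|h_k|\le\lambda^{k/2}$. As $s\to0$,*
$$|EF|^2\le\tfrac12\lambda^2s^2+O(s^3).$$
*If $h_1=0$, then also $\|\Pi_1F\|^2\le\frac12\lambda^3s^2\,\mathrm{tr}\,\Sigma+O(s^3)$.*

*(2) Let $F$ be an $\ell$-Lipschitz function of $L$, and let $M$ be square-integrable, both with values in Hilbert spaces. Then*
$$\|\Pi(F\otimes M)\|\le\|\Pi F\|\,|EM|+\big(|EF|+2\ell\sqrt s\big)\|M\| .$$

**Proof:** (1) After rotations, each $L_i$ is a nonnegative multiple of $Z_i$. Consider a monomial $L^\alpha$. By symmetry, $E\,h_k(|L|^2)L^\alpha$ vanishes unless all exponents are even, and then $L^\alpha\ge0$. Likewise, $E\,Z_jh_k(|L|^2)L^\alpha$ vanishes unless $\alpha_j$ is the only odd exponent, and then $Z_jL^\alpha\ge0$. Both norms therefore increase when each nonzero $h_k$ is replaced by $\lambda^{k/2}$.

Put $D=\det(I-\lambda^2\Sigma^2)^{-1/2}=1+\lambda^2s^2/2+O(s^4)$. After the replacement, the two squared norms are at most
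$$Ee^{\lambda\langle L,L'\rangle}-1=D-1$$
and
$$E\langle Z,Z'\rangle\big(e^{\lambda\langle L,L'\rangle}-1-\lambda\langle L,L'\rangle\big)=D\,\mathrm{tr}\{\lambda\Sigma(I-\lambda^2\Sigma^2)^{-1}\}-\lambda\,\mathrm{tr}\,\Sigma .$$
Expand these, using $\mathrm{tr}\,\Sigma^3\le s^3$.

(2) By Minkowski's inequality over the coordinates of $M$, we may take $M$ real. Let $H=H_0+\sum_iZ_iH_i$ with $\|H\|=1$. Then
$$E\,M\langle F,H\rangle\le|EM|\,\|\Pi F\|+\|M\|\,(var\langle F,H\rangle)^{1/2}.$$
We use the Gaussian Poincaré inequality $var\,\phi(Z)\le E|\nabla\phi(Z)|^2$. As a function of $Z$, $F$ is $\ell\sqrt s$-Lipschitz. The gradient of $\langle F,H\rangle$ is thus the sum of a vector of length at most $\ell\sqrt s\,|H|$ and the vector $(\langle F,H_i\rangle)_i$. The same inequality gives $E\langle F,H_i\rangle^2\le(|EF|^2+\ell^2s)|H_i|^2$. Hence $(var\langle F,H\rangle)^{1/2}\le|EF|+2\ell\sqrt s$. Now take the supremum over $H$. □

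**Proof of Theorem 2:** (1) Suppose that no $V_*$ exists. Then there is a sequence of populations and couplings with $V\to0$, $w=e^{-a}\ge w_*$ and $\|\Pi_1\Gamma\|^2>ae^{-a}$. Here $a$ varies along the sequence, and we may assume $a\to a_\infty<1$. With $b=1-a$,
$$J:=b|E\Gamma|^2+\|\Pi_1\Gamma\|^2>e^{-a}. \tag{5}$$
We contradict (5) by an expansion to second order. Put
$$L=\Pi_1Y,\qquad N=Y-L,\qquad \Sigma=cov\,L,\qquad s=\|\Sigma\|_{HS},\qquad \eta=\|N\| .$$
Note that $EN=0$ and $\Sigma\preceq cov\,Y$. By Lemma 2, $s\to0$ and $\mathrm{tr}\,\Sigma\le ae^{-a}+o(1)$.

*Step 1: the loss from $c$ and $Y$.* Define $u$, with the sign of $U-a$, by
$$(b+U)e^{-U}=e^{-a}(1-u^2/2).$$
Then $u$ is bounded, $u=(U-a)+O((U-a)^2)$, and $|u|\ge C^{-1}\min(|U-a|,1)$. Hence $\|u\|\to0$. Uniformly in $U$,
$$c=e^{-a/2}(1-u/2)+O(u^2),\qquad |Y|^2=e^{-a}(a+bu)+O(u^2). \tag{6}$$
We have $(Ec)^2\le Ec^2-\|\Pi_1c\|^2$, $\|L\|^2=E|Y|^2-\eta^2$, and $bc^2+|Y|^2=(b+U)e^{-U}$. Therefore
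$$J\le e^{-a}-\tfrac12e^{-a}\|u\|^2-\eta^2+a\|\Pi_1c\|^2+b|ET|^2+\|\Pi_1T\|^2 .$$
The last three terms tend to zero by Lemma 2, so (5) forces $\eta\to0$.

Put $\epsilon=\|u\|+\eta+s$, which tends to zero. Since $u$ is bounded,
$$\|u^2\|_{4/3}\le C\|u\|^{3/2}=o(\epsilon). \tag{7}$$
By (6), (7) and Lemma 1(2), $\|\Pi_1c\|\le\frac12e^{-a/2}\|u\|+o(\epsilon)$. Consequently
$$J\le e^{-a}-Q+b|ET|^2+\|\Pi_1T\|^2+o(\epsilon^2),\qquad Q:=\tfrac14(2-a)e^{-a}\|u\|^2+\eta^2 . \tag{8}$$

*Step 2: the loss controls $s$.* Let $S=|L|^2-\mathrm{tr}\,\Sigma$. Then $ES=0$, $ES^2=2s^2$, $ES^3\le8s^3$ and $\|S\|_4\le3s$. By (6) and (7),
$$E\,S|Y|^2\le\sqrt2\,s\,be^{-a}\|u\|+s\,o(\epsilon).$$
On the other hand, expanding $|Y|^2=|L+N|^2$ gives
$$E\,S|Y|^2\ge2s^2-2\eta\,(2s^2\,\mathrm{tr}\,\Sigma+8s^3)^{1/2}-3s\|N\|_{8/3}^2 .$$
As $\|N\|_8\le C$, interpolation yields $\|N\|_{8/3}^2\le C\eta^{4/3}=o(\epsilon)$. Comparing the two estimates,
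$$\sqrt2\,s\le be^{-a}\|u\|+2(ae^{-a})^{1/2}\eta+o(\epsilon).$$
Apply the Cauchy–Schwarz inequality and the identity $b^2/(2-a)+a=1/(2-a)$. This gives
$$\tfrac12e^as^2\le\frac{Q}{2-a}+o(\epsilon^2). \tag{9}$$
In particular $\epsilon^2=O(Q)$.

*Step 3: the gain from $T$.* Fix $\lambda$ and $u_1$ with $a_\infty<u_1<\log\lambda<1$. Define the smooth function $\beta$ on $[0,1/e)$ by $\beta(re^{-r})=e^{r/2}$ for $0\le r<1$. Choose a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,u_1e^{-u_1}]$ and to 0 on $[\lambda^{-1}\log\lambda,\infty)$. Put
$$h_k=\chi\beta^{k-1},\qquad R(y)=\big(h_k(|y|^2)y^{\otimes k}/\sqrt{k!}\big)_{k\ge2}.$$
Then $0\le h_k\le\lambda^{(k-1)/2}$, and the first two derivatives of $h_k$ are bounded by $C2^k$. So $R$ vanishes outside the unit ball, and $R$ and its first two derivatives are bounded in operator norm, uniformly in $p$.

We have $T=R(Y)$ whenever $U\le u_1$. Hence $|T-R(Y)|\le Cu^2$ eventually. Also
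$$|R(Y)-R(L)-DR(L)N|\le C\min(|N|,|N|^2)\le C|N|^{3/2}.$$
Both errors are $o(\epsilon)$ in $L_{4/3}$.

For the linear term, write
$$DR(L)N=F_1M+\mathrm{Sym}(F_2\otimes N).$$
Here Sym is symmetrization of tensors, which is a contraction, $M=\langle L,N\rangle1\{|L|\le1\}$, and
$$F_1=\big(2h_k'(|L|^2)L^{\otimes k}/\sqrt{k!}\big)_{k\ge2},\qquad F_2=\big(kh_k(|L|^2)L^{\otimes(k-1)}/\sqrt{k!}\big)_{k\ge2}.$$
Both $F_1$ and $F_2$ are $C$-Lipschitz in $L$. Lemma 3(1), with 4 in place of $\lambda$ and a constant factor, gives $\|\Pi F_1\|=O(s)$ and $|EF_2|=O(s)$. Since $\|M\|\le\eta$ and $EN=0$, Lemma 3(2) gives
$$\|\Pi\,DR(L)N\|=O(\eta\sqrt s)=o(\epsilon).$$
With Lemma 1(2) we conclude that $\|\Pi(T-R(L))\|=o(\epsilon)$.

Now apply Lemma 3(1) to $\sqrt\lambda\,R(L)$, and then use (9):
$$b|ET|^2+\|\Pi_1T\|^2\le\tfrac12\lambda(b+\lambda ae^{-a})s^2+o(\epsilon^2)\le\theta Q+o(\epsilon^2),$$
where
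$$\theta=\frac{\lambda e^{-a}(b+\lambda ae^{-a})}{2-a}.$$
As $\lambda\downarrow e^{a_\infty}$, the limit of $\theta$ along the sequence tends to $1/(2-a_\infty)<1$. Fix $\lambda$ so that this limit is less than one. Then (8) gives $J\le e^{-a}-(1-\theta)Q+o(Q)\le e^{-a}$ eventually, contradicting (5).

The statement about $v_*$ follows from $V\le E(1-\kappa)^2\le1-w$.

(2) Let $X=\sqrt r\,Z/|Z|$ in $R^p$. The cosine $t$ of the angle between $Z$ and $Z'$ is symmetric and independent of their lengths. We have $Et^2=1/p$, $Et^4=3/\{p(p+2)\}$, $Et^6=O(p^{-3})$ and $(E|Z|)^2=p-\frac12+O(1/p)$. Uniformly for bounded $r$,
$$\log\frac1w=r-\log Ee^{rt}=r-\frac{r^2}{2p}+O(p^{-2}),$$
$$\frac gw\ge(E|Z|)^2\,\frac{E\,te^{rt}}{Ee^{rt}}=r-\frac r{2p}+O(p^{-2}).$$
Given $a>1$, continuity allows us to choose $r=r_p\to a$ with $w=e^{-a}$. Then $V\to0$, and
$$g/w-\log(1/w)\ge\frac{r(r-1)}{2p}+O(p^{-2})>0$$
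for large $p$. □

**Proof of Theorem 3:** (1) Let $\psi_y(x)=(2/\pi)^{p/4}e^{-|x-y|^2}$, and let $n$ be the $N(0,I/4)$ density. Then
$$\psi_y(x)\psi_y(x')=\kappa(x,x')\,n\big(y-(x+x')/2\big). \tag{10}$$
So $x\mapsto(\psi_y(x))_y\in L_2(R^p)$ is a feature map.

Put $h(y)=E\psi_y(X)$. For a fixed $y$, abbreviate $\psi=\psi_y(X)$ and $h=h(y)$. Jensen's inequality under the probability with density $\psi/h$ gives
$$h^{-1}E\,\psi\{\langle\theta,Z\rangle-\log(\psi/h)\}\le\log Ee^{\langle\theta,Z\rangle}=|\theta|^2/2 .$$
Taking $\theta=E(Z\psi)/h$, we obtain $|EZ\psi|^2\le2h\,E\,\psi\log(\psi/h)$.

Let $(\tilde X_1,\tilde X_2,W)$ have the law $P(dx)P(dx')\psi_y(x)\psi_y(x')\,dy/w$, where $P$ is the law of $X$. Then $W$ has density $h^2/w$. Integration over $y$ gives
$$\frac gw\le2E\log\frac{\psi_W(\tilde X_1)}{h(W)}=E\log\frac{\psi_W(\tilde X_1)\psi_W(\tilde X_2)}{h(W)^2}. \tag{11}$$
Since $E\{\psi_W(\tilde X_1)/h(W)\}=1/w$, Jensen's inequality proves the first bound.

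For (3), let $M=(\tilde X_1+\tilde X_2)/2$. By (10), the right side of (11) equals
$$\log\frac1w-\frac12E|\tilde X_1-\tilde X_2|^2+E\log\frac{n(W-M)}{h(W)^2/w}.$$
Relative entropy is nonnegative, so the last term increases if $h(W)^2/w$ is replaced by $n(W-EM)$. It then equals $2v(M)$. Finally,
$$2v(M)-\tfrac12E|\tilde X_1-\tilde X_2|^2=2\,\mathrm{tr}\,cov(\tilde X_1,\tilde X_2).$$

(2) We return to the original scale. The density of $X-X'$ is bounded and continuous. Hence $w\sim(2\pi)^{p/2}\sigma^p\int f^2$, and $E\,\kappa(X,X')|X-X'|=O(\sigma^{p+1})$. In this part, constants may depend on $p$ and $f$. By (1), only the lower bound remains.

Partition $R^p$ into cubes $A_j$ of side $\delta=\sigma\log(1/\sigma)$, ignoring those of probability zero. Put $q_j=P(A_j)$ and $\gamma_j=E\,\Gamma1\{X\in A_j\}$. A uniformly shifted grid separates $x$ from $x'$ with probability $O(|x-x'|/\delta)$. So some shift gives
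$$\sum_j|\gamma_j|^2\ge w-O(\sigma^{p+1}/\delta)=(1-o(1))w .$$
Also $q:=\max_jq_j=O(\delta^p)$.

Take independent standard normal variables $Z_j$, and let $I$ minimize $-q_j^{-1}\log\Phi(Z_j)$, where $\Phi$ is the normal distribution function. These are independent exponential variables with rates $q_j$. Thus $I=j$ with probability $q_j$, and the minimum $\xi$ is standard exponential and independent of $I$. Given $I$, draw $X$ from $P$ conditioned on $A_I$, independently of the $Z_j$.

We have $E(Z_j\mid I=j)=\mu(q_j)$, where $\mu(t)=E\,\Phi^{-1}(e^{-t\xi})$. By lack of memory, $E(Z_j\mid I=i)$ is the same for all $i\ne j$. Since $EZ_j=0$, it follows that
$$E\,Z_j\Gamma=\frac{\mu(q_j)}{1-q_j}\,(\gamma_j-q_jE\Gamma).$$
The function $\mu$ is decreasing, and Fatou's lemma gives $\mu(t)\ge(1-o(1))\sqrt{2\log(1/t)}$ as $t\to0$. Apply Lemma 1(1) to finite subfamilies of the $Z_j$ and pass to the limit:
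$$\sqrt g\ge\mu(q)\Big\{\Big(\sum_j|\gamma_j|^2\Big)^{1/2}-\sqrt{qw}\Big\}\ge(1-o(1))\sqrt{2pw\log(1/\sigma)} .$$
□

**Computation for Example 1:** Couple each coordinate of $X$ monotonically with its own normal variable. With $\phi$ the normal density,
$$\rho(X)\ge\Big(\int\frac{\phi^2}{1-\Phi}\Big)^2=(0.903\ldots)^2>0.81 .$$
For one coordinate, the minimum of $X$ and $X'$ is exponential with rate 2. It is independent of $\Delta=|X-X'|$, which is standard exponential. Put $k=Ee^{-\Delta^2/200}=0.990286$, to six decimals. Then $w=k^{50}=0.6138$ and $\log(1/w)=0.4881$, to four decimals.

Under the tilted law in (3), the coordinates remain independent and the minimum is unaffected. Integration by parts gives $E\tilde\Delta=100(1/k-1)=0.9809$. Each coordinate therefore has covariance $\{1-(E\tilde\Delta)^2\}/4<0.0095$. By (3), $g<0.306$, and so $\rho<0.80$. □

**Proof of Theorem 4:** (1) By Bochner's theorem, $\Gamma$ is represented by the unit vectors $F_\omega=(\cos\langle\omega,X\rangle,\sin\langle\omega,X\rangle)$, with $\omega$ distributed according to the spectral measure. The projections act on each $F_\omega$ separately.

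Let $G$ be Gaussian in $R^2$ with $|EG|^2=r$ and $v(G)=t$, and let $\xi$ be standard exponential. Diagonalizing the covariance and using the arithmetic–geometric mean inequality gives
$$Ee^{-z|G|^2}\ge\frac{e^{-zr}}{1+zt}=Ee^{-z(r+t\xi)},\qquad z>0 .$$
Since $\sqrt y$ is a positive multiple of $\int_0^\infty(1-e^{-zy})z^{-3/2}dz$, we get
$$E|G|\le E\sqrt{r+t\xi}. \tag{12}$$
Fix $\omega$, and put $t=\|\Pi_1F_\omega\|^2$ and $r=|EF_\omega|^2$. By (12) for $\Pi_1F_\omega$,
$$t=E\langle F_\omega,\Pi_1F_\omega\rangle\le E|\Pi_1F_\omega|\le\sqrt{\pi t}/2 .$$
So $t\le\pi/4$. By (12) for $\Pi F_\omega$,
$$\|F_\omega-\Pi F_\omega\|^2\ge var\,|\Pi F_\omega|\ge var\sqrt{r+t\xi}\ge t^2\,var\sqrt{1+\xi}\ge t^2/11 .$$
The third step compares derivatives in $\xi$, using $r,t\le1$. The last uses $var\sqrt{1+\xi}=0.098\ldots$.

Integrate over $\omega$, apply Jensen's inequality, and optimize over couplings. This gives $g\le\pi/4$ and $d^2\ge g^2/11$. If $d^2<v^2/13$, then $g>12v/13$, because $v\le1$. This would give $d^2\ge144v^2/1859>v^2/13$, a contradiction.

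(2) Take
$$\kappa(x,x')=e^{-(x-x')^2/R^2}\;\frac1k\sum_{j=1}^k\cos\{M^j(x-x')\}.$$
As $R\to\infty$, the feature vector of the first factor tends in $L_2$ to a constant unit vector. As $M\to\infty$ next, the angles $M^jX$ become independent and uniform modulo $2\pi$, by the Riemann–Lebesgue lemma.

The limiting feature vector has the law of $k^{-1/2}(G_j/|G_j|)_{j\le k}$, where the $G_j$ are independent standard normal vectors in $R^2$. With $Z=(G_j)_j$ it has $\|\Pi_1\Gamma\|^2=(E|G_1|)^2/2=\pi/4$. It also has $E\kappa^2=1/(2k)$. Since $g$ is continuous in the Wasserstein distance, a diagonal sequence with $k\to\infty$ has the stated properties. □

**Proof of Corollary 5:** Theorem 4 gives $1-\rho\ge v/13$, so $v\to0$. By (4), $E(1-c)\le v$, and hence $U=O_P(v)$. Since $|T|\le U$, each of $c-1$, $T$ and $Y-X$ is $o_P(\sqrt v)$.

Choose couplings with $\|\Gamma-\Pi\Gamma\|^2=o(v)$. Then $\Pi c-1$ and $\Pi T$ are Gaussian and $o_P(\sqrt v)$. By the fourth-moment bound in the proof of Lemma 1 and the Paley–Zygmund inequality, they are $o(\sqrt v)$ in $L_2$. Therefore $G=\Pi Y$ satisfies $v(G)\sim v$ and $X-G=o_P(\sqrt v)$. □

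**Proof of Theorem 6:** Apply Lemma 1(3) to $\Gamma$. For $0<w\le1/4$, take $r=\sqrt w/(1-\sqrt w)$; for $w=0$, let $r\to0$. The choice $r=1$ gives $g\le1/2$, and $g\le v=1-w$ always holds.

For sharpness, put $B=B(w_\infty)$. On the unit sphere of $R^p$ take
$$\kappa(x,x')=w_\infty+Bt+(1-w_\infty-B)t^2,\qquad t=\langle x,x'\rangle .$$
Its coefficients are nonnegative. In the three ranges it equals
$$\{\sqrt{w_\infty}+(1-\sqrt{w_\infty})t\}^2,\qquad (1+t)\{w_\infty+(\tfrac12-w_\infty)t\},\qquad w_\infty+(1-w_\infty)t .$$
Each is nonnegative on $[-1,1]$. Let $X=Z/|Z|$ and $p\to\infty$. Then condition C holds, and the linear term alone gives $g\ge B(E|Z|)^2/p\to B$. □

## References

Bouveyron, C., Fauvel, M. and Girard, S. (2015). Kernel discriminant analysis and clustering with parsimonious Gaussian process models. *Statist. Comput.*, 25, 1143–1162.

del Barrio, E., Cuesta-Albertos, J.A., Matrán, C. and Rodríguez-Rodríguez, J.M. (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Ann. Statist.*, 27, 1230–1239.

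Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*, 12, 793–815.

El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.*, 38, 1–50.

Huang, S.Y., Hwang, C.R. and Lin, M.H. (2005). Kernel Fisher's discriminant analysis in Gaussian reproducing kernel Hilbert space. Manuscript, Academia Sinica, Taipei.

Impagliazzo, R., Moore, C. and Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28, 173–176.

Kellner, J. and Celisse, A. (2019). A one-sample test for normality with kernel methods. *Bernoulli*, 25, 1816–1837.

Khot, S. and Naor, A. (2013). Sharp kernel clustering algorithms and their associated Grothendieck inequalities. *Random Structures Algorithms*, 42, 269–300.

Meckes, E. (2012). Projections of probability distributions: a measure-theoretic Dvoretzky theorem. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., 2050, 317–326. Springer.

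Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49, 237–323.

Santoro, L.V., Waghmare, K.G. and Panaretos, V.M. (2025). Kernel embeddings and the separation of measure phenomenon. arXiv:2505.04613.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16, 243–258.

Wang, B. and Wei, P. (2026). Relative Wasserstein angle and the problem of the $W_2$-nearest Gaussian distribution. arXiv:2601.22355.
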